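\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}

\title{\huge Nash Equilibrium Seeking by $C^k$ Controllers for Uncertain Minimum-Phase Agents with Non-polynomial Steady States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Uncertain lower-triangular agents can be steered to the Nash equilibrium (NE) of a strongly monotone game by smooth distributed controllers when their steady states are polynomial in the disturbance. We remove the polynomial restriction. The agents are smooth, their zero dynamics have a globally asymptotically and locally exponentially stable steady state, and the disturbance comes from a known neutrally stable linear exosystem. Let $\Delta$ be the box-counting dimension of the set of steady-state inputs of an agent. It is finite whenever the model depends smoothly on finitely many uncertain parameters. If $\Delta$ is finite for every agent, then for every finite $k$ we construct a time-invariant output-feedback controller of class $C^k$ that semi-globally stabilizes a compact set on which the outputs equal the NE. Besides an NE generator, an observer and an oscillator, it uses $O(k(\Delta+1))$ states per agent. For periodic disturbances, finiteness of $\Delta$ is also necessary for convergence with uniformly bounded states under locally Lipschitz output feedback. Moreover, some non-parametric families require an average of $k\Delta$ states per agent, and hence admit no $C^\infty$ controller. No convergence rate is claimed.
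\end{abstract}

\section{INTRODUCTION}

In distributed NE seeking, players who know only their own costs exchange data over a graph until none of them can gain by changing its strategy. For strongly monotone games and integrator players, gradient play combined with consensus achieves this goal \cite{gadjov}. When strategies are outputs of physical systems, the controller must also hold them at the NE against persistent disturbances. This has been done for multi-integrators in \cite{romano} and for linear agents in \cite{guo}. Li and Tang \cite{litang} treated uncertain nonlinear agents in lower-triangular form, by combining a reference signal generator, linear internal models and semi-global backstepping.

The design in \cite{litang} needs the steady states to be polynomials in the disturbance. This hypothesis is inherited from output regulation \cite{huangchen}, and a single sine or exponential in the model can violate it. The known ways around it have a cost. The nonlinear internal model of \cite{byrnes} presupposes a locally Lipschitz differential equation satisfied by all steady-state inputs. Marconi, Praly and Isidori \cite{mpi07} dispensed with such hypotheses, even for nonlinear exosystems, but their regulator is only continuous. Locally Lipschitz versions need further conditions \cite{mpi10}. The exact periodic regulator of \cite{astolfi} is infinite-dimensional, and the identification-based regulator of \cite{bin21} is exact when its model set contains a perfect model. Among recent designs, \cite{wang} retains the polynomial hypothesis, while \cite{zha} treats linear time-varying plants whose ideal inputs obey a suitable linear differential relation. On the negative side, Bin, Astolfi and Marconi \cite{bin23} showed that smooth finite-dimensional regulators cannot in general be robust to unstructured continuous perturbations. To our knowledge, these results leave open whether such regulators exist for general nonlinearities with \emph{parametric} uncertainty, which is the setting of the problem posed in \cite{litang}.

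We answer this question for smooth minimum-phase agents, in the sense of Assumptions \ref{ass:ss} and \ref{ass:mp}, and a known neutrally stable exosystem. The relevant quantity is the box-counting dimension $\Delta_i$ of the set of steady-state inputs of agent $i$. There are three contributions.
First, if all $\Delta_i$ are finite, then for every finite $k$ a $C^k$ controller solves the semi-global NE seeking problem with an asymptotically stable zero-error set (Theorem \ref{thm:main}). This covers all smooth parametric uncertainty ranging over a compact set. Thus the polynomial assumption of \cite{litang} can be deleted, and output feedback can replace the state feedback used there.
Second, for periodic disturbances, a locally Lipschitz output-feedback solution with uniformly bounded trajectories exists only if all $\Delta_i$ are finite (Theorem \ref{thm:nec}). In the periodic case this locates the boundary between the positive result and the obstruction of \cite{bin23}.
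Third, the part of our controller that depends on $k$ has $O(k(\Delta_i+1))$ states, and this growth cannot be improved in general (Theorem \ref{thm:low}).

The construction uses a feature of the framework in \cite{litang}. In a frame rotating with the exosystem, the NE, the uncertainty and the disturbance enter the steady-state input as unknown constants. We code this input by a point of a fractal set, chosen so rough that the decoding map is $C^k$. The lack of smoothness is thereby moved into the problem of locating a constant point, and that can be done as slowly as smoothness requires.

The rest of the paper has five sections. Section \ref{sec:form} states the problem. Section \ref{sec:frame} builds the controller, and Section \ref{sec:main} proves the main results. Section \ref{sec:ex} contains examples, and Section \ref{sec:con} concludes.

\section{PRELIMINARY AND FORMULATION}
\label{sec:form}

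\subsection{Mathematical Preliminary}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm, and $\mathbb T=\mathbb R/2\pi\mathbb Z$. The letter $C$ denotes a positive constant that may change from line to line. If $\mathcal N(\epsilon)$ is the least number of $\epsilon$-balls covering a compact metric space, its (upper) box-counting dimension is $\limsup_{\epsilon\to0}\ln\mathcal N(\epsilon)/\ln(1/\epsilon)$.

A solution of a differential equation is \emph{entire} if it is defined on $\mathbb R$. Suppose a sequence of solutions stays in one compact set and is defined on intervals exhausting $\mathbb R$. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to an entire solution. This remains true when the equation depends continuously on a constant parameter in a compact metric space.

Let $\Lambda(s)=\exp(-1/s)$ for $s>0$ and $\Lambda(s)=0$ for $s\le0$. A \emph{flat gain} is an odd, strictly increasing $C^\infty$ function on $\mathbb R$ whose derivatives all vanish at $0$. If $\alpha$ is a flat gain, then $\alpha(\|x\|)$ is $C^\infty$ in $x$. For every nondecreasing $b:(0,\infty)\to(0,1]$, there is a flat gain with $\alpha<b$ on $(0,\infty)$, namely the odd extension of
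\begin{equation}
\label{flat}
\alpha(s)=\sum\nolimits_{j\ge0}2^{-j-2}\,b(2^{-j})\,\Lambda(s-2^{-j}),\qquad s\ge0 .
\end{equation}

Let $\mathcal G$ be an undirected graph on $\mathcal I=\{1,\dots,N\}$, $N\ge2$, with neighbor sets $\mathcal I_i$ and Laplacian $\mathcal L$. The second smallest eigenvalue of $\mathcal L$ is denoted by $\lambda_2(\mathcal L)$.

\subsection{Problem Statement}

As in \cite{litang}, agent $i\in\mathcal I$ and the exosystem are
\begin{equation}
\label{agent}
\begin{aligned}
\dot z_i&=f_{0i}(z_i,x_{1i},v,w),\\
\dot x_{si}&=f_{si}(z_i,x_{1i},\dots,x_{si},v,w)+x_{(s+1)i},\quad s=1,\dots,r,\\
y_i&=x_{1i},\qquad \dot v=Sv,
\end{aligned}
\end{equation}
where $z_i\in\mathbb R^{n_{z_i}}$ (possibly absent), $x_{si}\in\mathbb R$, $v\in\mathbb R^{n_v}$, and $x_{(r+1)i}=u_i$ is the input. The unknown constant $w$ belongs to a compact metric space $\mathbb W$, which may be a set of parameters or a set of functions. A function is called \emph{smooth} if it is $C^\infty$ in its arguments other than $w$, and it and all these derivatives are jointly continuous in all arguments. The functions in (\ref{agent}) are smooth.

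Agent $i$ has a cost $J_i(y)$, where $y={\rm col}\{y_1,\dots,y_N\}$. An NE is a profile $p^*$ such that $p_i^*$ minimizes $J_i(\cdot,p^*_{-i})$ for every $i$. With $\nabla_iJ_i=\partial J_i/\partial y_i$, put $F(y)={\rm col}\{\nabla_iJ_i(y)\}_{i\in\mathcal I}$. For $\mathbf p={\rm col}\{\mathbf p_1,\dots,\mathbf p_N\}\in\mathbb R^{N^2}$, put $\mathbf F(\mathbf p)={\rm col}\{\nabla_iJ_i(\mathbf p_i)\}_{i\in\mathcal I}$. Fix constants $0<\underline l\le\overline l$ and nonempty compact sets $\mathbb P_i\subset\mathbb R$.

\begin{assumption}
\label{ass:game}
The admissible games are all those for which each $J_i$ is $C^1$ and convex in $y_i$, $F$ is $\underline l$-strongly monotone, $F$ and $\mathbf F$ are $\overline l$-Lipschitz, and the NE, which is then the unique zero of $F$, lies in $\mathbb P_1\times\dots\times\mathbb P_N$.
\end{assumption}

\begin{assumption}
\label{ass:graph}
$\mathcal G$ is connected.
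\end{assumption}

\begin{assumption}
\label{ass:exo}
$S$ is known and diagonalizable over $\mathbb C$, with spectrum on the imaginary axis. The state $v$ ranges over a compact set $\mathbb V$ invariant under $\exp(St)$, $t\in\mathbb R$.
\end{assumption}

For such an $S$, any compact set of initial disturbances is contained in some such $\mathbb V$. We consider time-invariant output-feedback controllers
\begin{equation}
\label{control}
\mathbf p_i=\Xi_{0i}(y_j,\varrho_j),\quad
\dot\varrho_i=\Xi_{1i}\big(\nabla_iJ_i(\mathbf p_i),y_j,\varrho_j\big),\quad
u_i=\Xi_{2i}\big(\nabla_iJ_i(\mathbf p_i),y_j,\varrho_j\big),
\end{equation}
where $j$ runs over $\mathcal I_i\cup\{i\}$ and $\varrho_i\in\mathbb R^{n_{\varrho_i}}$. The controller is $C^k$, or locally Lipschitz, if the maps $\Xi_{0i},\Xi_{1i},\Xi_{2i}$ are. Its order is $n_\varrho=\sum_in_{\varrho_i}$. Let $x_c\in\mathbb R^{n_c}$ collect all agent and controller states.

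\begin{problem}
\label{prb}
Given $R>0$, find a controller (\ref{control}) such that for all admissible games, all $(v(0),w)\in\mathbb V\times\mathbb W$ and all $x_c(0)\in[-R,R]^{n_c}$,
\begin{enumerate}[a)]
\item $x_c(t)$ exists for $t\ge0$ and stays in a bounded set independent of these data;
\item $y(t)\to p^*$ as $t\to\infty$.
\end{enumerate}
The problem is solved \emph{with stability} if, in addition,
\begin{enumerate}[a)]
\setcounter{enumi}{2}
\item for each admissible game, the closed loop has a compact invariant set $\mathbb A\subset\mathbb V\times\mathbb W\times\mathbb R^{n_c}$ on which $y=p^*$, which is Lyapunov stable, and which uniformly attracts an open set containing $\mathbb A$ and $\mathbb V\times\mathbb W\times[-R,R]^{n_c}$.
\end{enumerate}
\end{problem}

\begin{remark}
This is the problem of \cite{litang} with further demands. Only outputs are measured, one controller serves a class of games, and the bound in a) is uniform. Property c) excludes designs that identify the plant once and cannot recover from a later small perturbation.
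\end{remark}

\section{GENERAL FRAMEWORK}
\label{sec:frame}

The controller consists of a reference signal generator, an internal model, a stabilizer, and a search law that tunes the internal model. We construct them in turn, and then reduce Problem \ref{prb} to a statement about one agent.

\subsection{Reference Signal Generator}

We use the generator of \cite{gadjov,litang}. The vector $\mathbf p_i\in\mathbb R^N$ is agent $i$'s estimate of the NE, and its $i$-th entry $p_i$ is the reference for $y_i$. Define $\mathcal R$ by $\mathcal R\mathbf p={\rm col}\{p_1,\dots,p_N\}$, and let
\begin{equation}
\label{gen}
\dot{\mathbf p}=-\gamma_1\mathcal R^\top\mathbf F(\mathbf p)-\gamma_1\gamma_2(\mathcal L\otimes I_N)\mathbf p,\qquad \gamma_1,\gamma_2>0 .
\end{equation}
We recall the argument of \cite{gadjov} to show that the rate is uniform over the games.

\begin{lemma}
\label{lem:gen}
Let Assumptions \ref{ass:game} and \ref{ass:graph} hold, and let $\gamma_2\lambda_2(\mathcal L)>\overline l^2/\underline l+\overline l$. There is $\beta_0>0$, independent of $\gamma_1$ and of the game, such that $\|\mathbf p(t)-\mathbf p^*\|\le\exp(-\beta_0\gamma_1t)\|\mathbf p(0)-\mathbf p^*\|$, where $\mathbf p^*=1_N\otimes p^*$.
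\end{lemma}

\emph{Proof:}
Write $\mathbf p-\mathbf p^*=1_N\otimes b+\mathbf b$, with $\mathbf b$ orthogonal to the consensus subspace. Then $\mathcal R(\mathbf p-\mathbf p^*)=b+\mathcal R\mathbf b$ and $\|\mathbf F(\mathbf p)-F(p^*+b)\|\le\overline l\|\mathbf b\|$. Hence
\[
\tfrac12\tfrac{\rm d}{{\rm d}t}\|\mathbf p-\mathbf p^*\|^2\le-\gamma_1\Big(\underline l\|b\|^2-2\overline l\|b\|\|\mathbf b\|+(\gamma_2\lambda_2(\mathcal L)-\overline l)\|\mathbf b\|^2\Big).
\]
The quadratic form in parentheses is positive definite.
$\hfill\blacksquare$

\subsection{Internal Model}

\begin{assumption}
\label{ass:ss}
For each $i$, there is a smooth function $\mathbf z_i(p,v,w)$ on $\mathbb R\times\mathbb R^{n_v}\times\mathbb W$ with $(\partial\mathbf z_i/\partial v)Sv=f_{0i}(\mathbf z_i,p,v,w)$.
\end{assumption}

The steady state with constant output $p$ is given by $\mathbf z_i$, $\mathbf x_{1i}=p$ and
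\[
\mathbf x_{(s+1)i}=(\partial\mathbf x_{si}/\partial v)Sv-f_{si}(\mathbf z_i,\mathbf x_{1i},\dots,\mathbf x_{si},v,w),\qquad s=1,\dots,r .
\]
The corresponding input is $\mathbf u_i(p,v,w)=\mathbf x_{(r+1)i}$.

Let $\omega_1,\dots,\omega_q$ be a basis of the additive group generated by the frequencies of $S$, so that $2q\le n_v$. Then $\exp(St)=E(\omega t)$ for a $C^\infty$ matrix-valued homomorphism $E$ on $\mathbb T^q$. The line $\omega t$ is dense in $\mathbb T^q$, and so $E(\phi)\mathbb V=\mathbb V$ for every $\phi$. We call the exosystem \emph{periodic} if $q\le1$. For $\theta=(p,\nu,w)\in\Theta_i=\mathbb P_i\times\mathbb V\times\mathbb W$, define
\[
c_\theta(\phi)=\mathbf u_i(p,E(\phi)\nu,w),\qquad \mathcal U_i=\{c_\theta:\theta\in\Theta_i\}.
\]
The map $\theta\mapsto c_\theta$ is continuous into every space $C^j(\mathbb T^q)$, so $\mathcal U_i$ is compact in each of them. Let $\Delta_i$ be its box-counting dimension in the norm $\|\cdot\|_\infty$. Equivalently, $\Delta_i$ is the dimension of the set of steady-state input signals in the uniform norm on $\mathbb R$.

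We speak of the \emph{parametric case} if $\mathbb W\subset\mathbb R^{n_w}$ and the functions $f_{si}$, $0\le s\le r$, and $\mathbf z_i$ are $C^\infty$ in all arguments, including $w\in\mathbb R^{n_w}$. Then $\theta\mapsto c_\theta$ is Lipschitz, and
\begin{equation}
\label{param}
\Delta_i\le1+n_v+n_w .
\end{equation}

From now on, we omit the index $i$ when discussing one agent. The next lemma shows that one $C^k$ system, $\dot\xi=0$, $\dot\phi=\omega$, $u=G(\xi,\phi)$, generates all steady-state inputs, with a state $\xi$ that depends continuously on the input to be generated.

\begin{lemma}
\label{lem:im}
Let Assumptions \ref{ass:exo} and \ref{ass:ss} hold, and let $\Delta<\infty$. For an integer $k\ge1$, put $n=32(k+1)(\lfloor4\Delta\rfloor+1)$. There are a continuous injection $\iota:\mathcal U\to\{\xi\in\mathbb R^n:\|\xi\|\le1/4\}$ and a $C^k$ function $G:\mathbb R^n\times\mathbb T^q\to\mathbb R$ such that
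\[
G(\iota(c),\cdot)=c\quad\text{for all }c\in\mathcal U,\qquad |G|\le\max\nolimits_{c\in\mathcal U}\|c\|_\infty .
\]
\end{lemma}

\emph{Proof:}
We proceed in three steps.

\emph{Step 1:} Find linear coordinates with a H\"older inverse.

Let $\hat c_j$ be the coefficients of $c$ in the real trigonometric orthonormal basis of $L^2(\mathbb T^q)$, with normalized measure. Let $\lambda_j$ be one plus the length of the $j$-th frequency vector, and put $\|c\|_{(s)}^2=\sum_j\lambda_j^{2s}\hat c_j^2$. Note that $\sum_j\lambda_j^{-2q}<\infty$. Set $n_0=\lfloor4\Delta\rfloor+1$, take independent standard Gaussian vectors $\mathbf g_j\in\mathbb R^{n_0}$, and define
\[
Lc=\sum\nolimits_j\lambda_j^{-q}\,\hat c_j\,\mathbf g_j .
\]
Almost surely $B^2=\sum_j\lambda_j^{-2q}\|\mathbf g_j\|^2$ is finite, and then $\|Lc\|\le B\|c\|_\infty$. For fixed $c$, the vector $Lc$ is centered Gaussian with covariance $\|c\|_{(-q)}^2I_{n_0}$.

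Choose $\Delta'\in(\Delta,n_0/4)$. The set $\mathcal Z_j=\{c\in\mathcal U-\mathcal U:\|c\|_{(-q)}\ge2^{-j}\}$ contains a $4^{-j}$-net for $\|\cdot\|_\infty$ with at most $C2^{4\Delta'j}$ points. For each of these points, the probability that $\|Lc\|\le j4^{-j}$ is at most $C(j2^{-j})^{n_0}$. The series $\sum_j2^{4\Delta'j}(j2^{-j})^{n_0}$ converges. By the Borel--Cantelli lemma, we can fix $L$ and $j_0\ge B+1$ such that
\[
\|Lc\|\ge(j-B)4^{-j}\ge4^{-j}\qquad\text{for all }j\ge j_0,\ c\in\mathcal Z_j .
\]
For nonzero $c\in\mathcal U-\mathcal U$, use the least $j\ge j_0$ with $c\in\mathcal Z_j$. Since $\mathcal U$ is bounded, this gives $\|c\|_{(-q)}^2\le C\|Lc\|$. The Cauchy--Schwarz inequality gives
$\|c\|_{C^k}\le C\|c\|_{(k+q)}\le C\|c\|_{(-q)}^{1/2}\|c\|_{(2k+3q)}^{1/2}$,
and the last factor is bounded on $\mathcal U-\mathcal U$. Therefore
\begin{equation}
\label{holder}
\|c-c'\|_{C^k}\le C\|Lc-Lc'\|^{1/4},\qquad c,c'\in\mathcal U .
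\end{equation}
Rescale $L$ so that $L\mathcal U\subset[-1,1]^{n_0}$.

\emph{Step 2:} Stretch small distances.

Let $M=4(k+1)$. Define a continuous curve $\Gamma:[-1,1]\to\mathbb C^{4M}=\mathbb R^{8M}$ by
\[
\Gamma_b(t)=\sum\nolimits_{j\ge0,\ j\equiv b\ ({\rm mod}\ 4M)}2^{-j/M}\exp({\rm i}2^jt),\qquad b=0,\dots,4M-1 .
\]
For $t\ne t'$, choose $j\ge0$ with $1\le2^j|t-t'|\le2$, and take $b\equiv j$. In $\Gamma_b(t)-\Gamma_b(t')$, the term of index $j$ has modulus at least $2\sin(1/2)2^{-j/M}>0.95\cdot2^{-j/M}$. The later terms contribute at most $2^{1-j/M}\sum_{s\ge1}16^{-s}$, and the earlier terms at most $2^{1-j/M}\sum_{s\ge1}16^{-s(M-1)}$. Each of these bounds is at most $(2/15)2^{-j/M}$. Thus
\[
\|\Gamma(t)-\Gamma(t')\|\ge\tfrac12\,2^{-j/M}\ge\tfrac12\big(|t-t'|/2\big)^{1/M}.
\]
Apply $\Gamma$ to each coordinate of $Lc$, and multiply by a small constant. This defines a continuous map $\iota$ into the ball of radius $1/4$ in $\mathbb R^{8Mn_0}=\mathbb R^n$. By (\ref{holder}),
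\begin{equation}
\label{snow}
\|c-c'\|_{C^k}\le C\|\iota(c)-\iota(c')\|^{k+1},\qquad c,c'\in\mathcal U .
\end{equation}
In particular, $\iota$ is injective.

\emph{Step 3:} Extend the inverse.

Let $K=\iota(\mathcal U)$ and $d_K(\xi)={\rm dist}(\xi,K)$. We use Whitney's partition of unity \cite[Ch.~VI]{stein}. It is a locally finite $C^\infty$ partition $\{\varphi_j\}$ of $\mathbb R^n\setminus K$ with bounded overlap and $|\partial^b\varphi_j|\le C_bd_K^{-|b|}$ for every multi-index $b$. There are also points $\xi_j\in K$ such that $\|\xi-\xi_j\|\le Cd_K(\xi)$ on the support of $\varphi_j$. Define $\mathbf G:\mathbb R^n\to C^k(\mathbb T^q)$ by $\mathbf G=\iota^{-1}$ on $K$ and $\mathbf G=\sum_j\varphi_j\,\iota^{-1}(\xi_j)$ elsewhere.

By (\ref{snow}), $\|\mathbf G(\xi)-\mathbf G(\xi_0)\|_{C^k}\le C\|\xi-\xi_0\|^{k+1}$ for all $\xi_0\in K$ and $\xi\in\mathbb R^n$. If $\xi\notin K$ and $\xi_0$ is a nearest point of $K$, then for $1\le|b|\le k$,
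\[
\|\partial^b\mathbf G(\xi)\|_{C^k}=\Big\|\sum\nolimits_j\partial^b\varphi_j(\xi)\big(\mathbf G(\xi_j)-\mathbf G(\xi_0)\big)\Big\|_{C^k}\le Cd_K(\xi)^{k+1-|b|}.
\]
By induction on $|b|$, these derivatives also exist on $K$, vanish there, and are continuous. Hence $G(\xi,\phi)=\mathbf G(\xi)(\phi)$ is $C^k$. The bound on $|G|$ holds because $\mathbf G$ takes values in the convex hull of $\mathcal U$.
$\hfill\blacksquare$

\begin{remark}
Step 1 is a version of the H\"older projection theorems of \cite{foias,hunt}, and Step 2 is a snowflake embedding in the spirit of \cite{assouad}. The observation that the inverse of such an embedding extends to a $C^k$ map underlies Haj\l asz's treatment \cite{hajlasz} of Whitney's example \cite{whitney}. The obvious model $\theta\mapsto c_\theta$ would not serve our purpose. Distant values of $\theta$ may give the same input, whereas the search law below needs a single target point.
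\end{remark}

\subsection{Stabilizer}

Let $\mu=(p_i^*,v,w)$, $\bar z=z-\mathbf z(\mu)$ and $\zeta_1=y_i-p_i^*$. For $s<r$, let $\zeta_{s+1}$ be the derivative of $\zeta_s$ along (\ref{agent}). Then $\zeta_s-x_s$ is a smooth function of $(z,x_1,\dots,x_{s-1},\mu)$. So $Z={\rm col}\{\bar z,\zeta_1,\dots,\zeta_r\}$ is a global system of coordinates, in which
\begin{equation}
\label{normal}
\dot{\bar z}=\bar f_0(\bar z,\zeta_1,\mu),\qquad
\dot\zeta_s=\zeta_{s+1}\ \ (s<r),\qquad
\dot\zeta_r=\bar f(Z,\mu)+u-\mathbf u(\mu).
\end{equation}
The functions $\bar f_0$ and $\bar f$ are smooth and vanish at $Z=0$.

\begin{assumption}
\label{ass:mp}
For each agent, there are $b_0>0$ and a $C^2$, positive definite, proper function $V_0(\bar z)$ such that $(\partial V_0/\partial\bar z)\bar f_0(\bar z,0,\mu)\le-b_0\|\bar z\|^2$ for all $\bar z$ and all $\mu\in\Theta_i$.
\end{assumption}

This is the minimum-phase condition of \cite{litang}, imposed only when the output equals an admissible equilibrium value. It implies that $\bar z\equiv0$ is the only bounded entire solution of $\dot{\bar z}=\bar f_0(\bar z,0,\mu)$. Indeed, along any other one, $V_0$ would grow without bound in backward time.

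Let $e=y_i-p_i$ be the measured error. Fix a Hurwitz polynomial $\lambda^r+h_1\lambda^{r-1}+\dots+h_r$, and consider
\begin{equation}
\label{stab}
\dot{\hat x}_s=\hat x_{s+1}+h_sH^s(e-\hat x_1)\ \ (s=1,\dots,r),\qquad u={\rm sat}(\varphi(\hat x))+g .
\end{equation}
Here $\hat x_{r+1}=0$, $H\ge1$, $\varphi$ is linear, ${\rm sat}$ is bounded and $C^\infty$, and $g$ is a feedforward input. Equations (\ref{normal}) and (\ref{stab}) form a system
\begin{equation}
\label{fast}
\dot X=\mathcal F(X,d,\tilde p,\mu),\qquad X={\rm col}\{Z,\hat x\},\quad d=g-\mathbf u(\mu),\quad\tilde p=p_i-p_i^* .
\end{equation}
The next lemma uses the standard semi-global techniques of \cite{khalil,teel}. We prove the form that we need.

\begin{lemma}
\label{lem:stab}
Let Assumptions \ref{ass:exo}--\ref{ass:mp} hold. For any $R_0,D>0$, there are a stabilizer (\ref{stab}) with $\mathcal F(0,0,0,\mu)=0$, a compact set $\mathbb X$ and $\epsilon_0>0$ such that the following hold for all $\mu(0)\in\Theta_i$ and all continuous $d$ and $\tilde p$.
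\begin{enumerate}
\item[(P1)] If $\|X(0)\|\le R_0$, $|d|\le D$ on $[0,T]$ and $\int_0^T|\tilde p|\le\epsilon_0$, then $X(t)\in\mathbb X$ on $[0,T]$.
\item[(P2)] Along an entire solution in $\mathbb X$ with $\tilde p\equiv0$, the identity $d\equiv0$ implies $X\equiv0$, and $\zeta_1\equiv0$ implies $d\equiv0$.
\end{enumerate}
\end{lemma}

\emph{Proof:}
Choose $c_0$ with $V_0(\bar z)\le c_0-3$ for $\|\bar z\|\le R_0$. Put $\zeta_{r+1}=u-\mathbf u(\mu)$ and $Z_s={\rm col}\{\bar z,\zeta_1,\dots,\zeta_s\}$, with $Z_0=\bar z$. Define recursively
\[
\hat\zeta_1=\zeta_1,\qquad V_s=V_{s-1}+\pi_s\hat\zeta_s^2,\qquad\hat\zeta_{s+1}=\zeta_{s+1}+\kappa_s\hat\zeta_s .
\]
Here $\pi_s>0$ is chosen so that $\pi_s\hat\zeta_s^2\le1/r$ for $\|Z\|\le R_0$, and $\kappa_s\ge1$ is chosen next. On the compact set $\{V_s\le c_0\}$,
\[
\dot V_{s-1}\le-b_{s-1}\|Z_{s-1}\|^2+C\|Z_{s-1}\||\hat\zeta_s|,\qquad
|\dot{\hat\zeta}_s+\kappa_s\hat\zeta_s-\hat\zeta_{s+1}|\le C(\|Z_{s-1}\|+|\hat\zeta_s|),
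\]
with $b_{s-1}>0$ and $C$ independent of $\kappa_s$. The first inequality comes from Assumption \ref{ass:mp} if $s=1$, and from the preceding stage otherwise. For all large $\kappa_s$, it follows that
\[
\dot V_s\le-\tfrac12b_{s-1}\|Z_{s-1}\|^2-\pi_s\kappa_s\hat\zeta_s^2+2\pi_s\hat\zeta_s\hat\zeta_{s+1},
\]
which continues the recursion. At the last stage we obtain, on $\{V_r\le c_0\}$,
\begin{equation}
\label{Vr}
\dot V_r\le-b_r\|Z\|^2+(2\pi_r/\kappa_r)\hat\zeta_{r+1}^2,
\end{equation}
where $V_r$ and $b_r>0$ do not depend on $\kappa_r$. Take $\kappa_r$ so large that $\dot V_r<0$ whenever $V_r=c_0-1$ and $|\hat\zeta_{r+1}|\le D+1$. Let $\varphi(\zeta)=-\kappa_r\hat\zeta_r$. Let ${\rm sat}$ be $1$-Lipschitz and equal to the identity on the range of $\varphi$ over $\{V_r\le c_0\}$.

The scaled errors $\tilde x_s=H^{r-s}(\zeta_s-\hat x_s)$ satisfy
\[
\dot{\tilde x}=HA\tilde x+{\rm col}\{0,\dots,0,\dot\zeta_r\}+H^r{\rm col}\{h_1,\dots,h_r\}\tilde p,
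\]
where $A$ is a fixed Hurwitz matrix. In the rest of the proof, constants are independent of $H$. On $\{V_r\le c_0\}$, we have $|\hat\zeta_{r+1}-d|\le C\min\{1,\|\tilde x\|\}$. If $|d|\le D$, then also $|\dot\zeta_r|\le C$ and $\dot V_r\le C$ there.

Take $\epsilon_0=H^{-r-1}$. Under the hypotheses of (P1), and as long as $V_r\le c_0$,
\[
\|\tilde x(t)\|\le C_1H^{r-1}\exp(-\lambda Ht)+C_1/H
\]
for some $C_1,\lambda>0$. Put $t_H=r\ln H/(\lambda H)$, and let $H$ be large. Since $V_r\le c_0-2$ initially, $V_r<c_0-1$ up to time $t_H$. Afterwards $\|\tilde x\|\le2C_1/H$, so $|\hat\zeta_{r+1}|\le D+1$ and $V_r$ cannot reach $c_0-1$. This proves (P1) with $\mathbb X=\{V_r\le c_0,\ \|\tilde x\|\le2C_1H^{r-1}\}$.

Let $A^\top P+PA=-I_r$. If $d=\tilde p=0$, then $|\dot\zeta_r|\le C(\|Z\|+\|\tilde x\|)$ on $\mathbb X$, and (\ref{Vr}) gives
\[
\tfrac{\rm d}{{\rm d}t}\big(V_r+\tilde x^\top P\tilde x\big)\le-b_r\|Z\|^2-(H-C)\|\tilde x\|^2+C\|Z\|\|\tilde x\| .
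\]
For large $H$ this is negative definite, so an entire solution in $\mathbb X$ vanishes. Finally, suppose $\zeta_1\equiv\tilde p\equiv0$ along an entire solution in $\mathbb X$. Then $\zeta_s\equiv0$ for $s\le r$, and $\bar z\equiv0$. Also $\hat x\equiv0$, since it is a bounded entire solution of an unforced Hurwitz system. The last equation of (\ref{normal}) yields $d\equiv0$.
$\hfill\blacksquare$

\subsection{Augmented System}

Let $K=\iota(\mathcal U)$, and let $\Upsilon:\mathbb R^n\to[0,1]$ be a $C^\infty$ function whose zero set is $K$. Let $\chi(\sigma)$ and $\beta(\sigma)$ be the positive multiples of $\Lambda(\sin\sigma)$ and $\Lambda(-\sin\sigma)$ with $\int_0^{2\pi}\chi=1$ and $\max\beta=1$. Note that $\chi\beta=0$. Choose $\varpi\in\mathbb R^n$ such that $2\pi,\varpi_1,\dots,\varpi_n$ are rationally independent. For flat gains $\alpha$ and $\delta$, the internal model and its search law are
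\begin{equation}
\label{search}
\begin{aligned}
g&=G(\xi,\phi),\qquad \xi=\eta+a\,\beta(\sigma)\sin\psi,\qquad\dot\phi=\omega,\\
\dot m&=-m+e^2+\Upsilon(\xi),\\
\dot\sigma&=\delta(m^2+a^2),\qquad \dot\psi=\dot\sigma\,\chi(\sigma)\,\varpi,\\
\dot a&=\dot\sigma\,\chi(\sigma)\big[(2-a)m^2-\alpha(a)\big],\\
\dot\eta&=\dot\sigma\,\Lambda\big(\alpha(\|\xi-\eta\|)-m^2\big)\,\Lambda\big(\tfrac14-\|\xi\|^2\big)\,(\xi-\eta).
\end{aligned}
\end{equation}
Here $\phi\in\mathbb T^q$, $\sigma\in\mathbb T$, $\psi\in\mathbb T^n$, $m,a\in\mathbb R$ and $\eta\in\mathbb R^n$, and $\sin\psi$ is taken componentwise.

The vector $\nu=E(-\phi)v$ is constant along solutions. With $\theta=(p_i^*,\nu,w)$, the mismatch in (\ref{fast}) is therefore $d=G(\xi,\phi)-c_\theta(\phi)$. The point to be found is $\xi^*=\iota(c_\theta)$.

\begin{remark}
In (\ref{search}), $\eta$ is the estimate of $\xi^*$, $\xi$ is a probe, and $m$ measures how poorly the probe performs. While $\chi(\sigma)>0$, the probe rests at $\eta$, and a new radius $a$ and direction $\sin\psi$ are selected. While $\beta(\sigma)>0$, it travels out and back along a segment. The estimate moves toward the probe only when $m$ is small compared with their distance, as in relaxation methods for feasibility problems \cite{motzkin}. Dense search is a classical device in adaptive control and estimation \cite{martensson,tyukin}, and tuning a feedforward model outside the stabilizing loop appears in \cite{serrani}. Here both the radius and the speed of the search vanish at the target, which will give stability.
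\end{remark}

The set $\{\|\eta\|\le1/2,\ |a|\le2\}$ is forward invariant. Indeed, $\eta$ moves only toward points $\xi$ with $\|\xi\|<1/2$, and the bracket in $\dot a$ is negative at $a=2$ and positive at $a=-2$. Since $\chi\beta=0$, we have $\dot\xi=\dot\eta+a\beta'(\sigma)\dot\sigma\sin\psi$. Hence, on this set,
\begin{equation}
\label{speed}
\|\xi\|\le\tfrac12+2\sqrt n,\qquad\|\dot\xi\|\le C_0\,\delta(m^2+a^2),\qquad C_0=1+2\sqrt n\max|\beta'| .
\end{equation}

The \emph{augmented system} consists of (\ref{fast}) and (\ref{search}) with $\tilde p\equiv0$, so that $e=\zeta_1$. A \emph{limit solution} is an entire solution of it, for some $\theta\in\Theta_i$, with $X\in\mathbb X$, $\|\eta\|\le1/2$, $|a|\le2$ and $m$ bounded.

\begin{problem}
\label{prb2}
Find flat gains $\alpha$ and $\delta$ such that every limit solution satisfies $X\equiv0$, $m\equiv a\equiv0$ and $\eta\equiv\xi^*$.
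\end{problem}

Given $R$, we fix $D>2\max_{c\in\mathcal U}\|c\|_\infty$. We also fix $R_0$ such that $\|X\|<R_0$ whenever $\mu\in\Theta_i$ and all entries of $z,x,\hat x$ lie in $[-R,R]$.

\begin{lemma}
\label{lem:conv}
Let Assumptions \ref{ass:game}--\ref{ass:ss} hold, and let all $\Delta_i$ be finite. Suppose that, for each agent, $\mathcal F(0,0,0,\mu)=0$, (P1) holds with these $R_0$ and $D$, and Problem \ref{prb2} is solved. Take $\gamma_2$ as in Lemma \ref{lem:gen}. For all large $\gamma_1$, equations (\ref{gen}), (\ref{stab}) and (\ref{search}) have a $C^k$ realization of the form (\ref{control}) that solves Problem \ref{prb} with stability. It has $N+r+2q+4+3n$ states per agent.
\end{lemma}

\emph{Proof:}
Replace each angle $\vartheta$, governed by $\dot\vartheta=\Omega$, with a variable $\mathsf o\in\mathbb C=\mathbb R^2$ such that
\[
\dot{\mathsf o}=({\rm i}\Omega+1-|\mathsf o|^2)\mathsf o,\qquad\vartheta=\arg\mathsf o .
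\]
Multiply every function of $\vartheta$ by a $C^\infty$ cutoff that vanishes near $\mathsf o=0$ and equals $1$ for $|\mathsf o|\ge1/2$. This gives a $C^k$ controller on a Euclidean space, of the stated order. The annulus $1/2<|\mathsf o|<2$ is forward invariant. On it $|\mathsf o|\to1$ uniformly, and the angle evolves as before.

Choose $R_1$, independent of the game, such that $\|\mathbf p-\mathbf p^*\|<R_1$ on $[-R,R]^{N^2}$. Let $\mathbb O$ be the open set on which $\|\mathbf p-\mathbf p^*\|<R_1$ and, for every agent and every angle,
\[
\|X\|<R_0,\qquad|m|<1,\qquad|a|<2,\qquad\|\eta\|<1/2,\qquad1/2<|\mathsf o|<2 .
\]
After a fixed affine change of the controller coordinates $(m,a,\eta,\mathsf o)$, this set contains $\mathbb V\times\mathbb W\times[-R,R]^{n_c}$.

Take $\gamma_1$ with $R_1/(\beta_0\gamma_1)\le\epsilon_0$ for all agents, and consider a solution starting in $\mathbb O$. Lemma \ref{lem:gen} gives $\int_0^\infty|\tilde p|\le\epsilon_0$, and Lemma \ref{lem:im} gives $|d|\le D$. By (P1), $X$ remains in $\mathbb X$. Thus $e$, and then $m$, are uniformly bounded. The remaining states are bounded by the invariance properties above, which proves a).

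Let $\mathbb A$ be the set on which $\mathbf p=\mathbf p^*$ and, for every agent, $X=0$, $m=a=0$, $\eta=\xi^*$ and all $|\mathsf o|=1$. Since $\xi^*$ depends continuously on $(\phi,v,w)$, this set is compact. It is invariant and contained in $\mathbb O$, and $y=p^*$ on it.

Suppose $\mathbb A$ does not attract $\mathbb O$ uniformly. Then there are solutions from $\mathbb O$ whose distances from $\mathbb A$ at times $t_j\to\infty$ are bounded away from zero. Shift them by $t_j$ and pass to a limit. The result is an entire solution that is outside $\mathbb A$ at time $0$, and has $\mathbf p\equiv\mathbf p^*$ and $|\mathsf o|\equiv1$. Its components are limit solutions, so this contradicts the solution of Problem \ref{prb2}. Hence the attraction is uniform, and b) follows.

Finally, given $\epsilon>0$, all solutions from $\mathbb O$ are $\epsilon$-close to $\mathbb A$ after some time $T$. By continuous dependence and invariance of $\mathbb A$, those starting near enough to $\mathbb A$ are also $\epsilon$-close on $[0,T]$. This proves c).
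$\hfill\blacksquare$

\section{MAIN RESULTS}
\label{sec:main}

We first solve Problem \ref{prb2}, and then deduce the existence theorem and its converses.

\begin{theorem}
\label{thm:aug}
Let Assumptions \ref{ass:exo} and \ref{ass:ss} hold, and let $\Delta<\infty$. If $\mathcal F$ is continuous and (P2) holds on a compact set $\mathbb X$, then Problem \ref{prb2} is solvable.
\end{theorem}

\emph{Proof:}
Write $\tilde\xi=\xi-\xi^*$ and $\tilde\eta=\eta-\xi^*$. In four steps, we show that a slow probe forces $m$ and $a$ to be small, and then choose $\delta$ so that small $m$ and $a$ force a still slower probe.

\emph{Step 1:} Relate $m$ to $\|\tilde\xi\|$, and choose $\alpha$.

Consider only the equations for $X$, $\phi$ and $m$, with $\xi$ as an input. For $\epsilon\ge0$, call an entire solution \emph{$\epsilon$-slow} if $\theta\in\Theta_i$, $X\in\mathbb X$, $m$ is bounded, and $\xi$ is an $\epsilon$-Lipschitz function with $\|\xi\|\le1/2+2\sqrt n$. This notion does not involve $\alpha$ or $\delta$, and it is preserved by time shifts. Boundedness of $m$ gives
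\begin{equation}
\label{mint}
m(t)=\int_{-\infty}^t\exp(s-t)\big[\zeta_1(s)^2+\Upsilon(\xi(s))\big]{\rm d}s .
\end{equation}
In particular, $m$ has a uniform bound. If $\epsilon_j\to0$, any sequence of $\epsilon_j$-slow solutions thus has a subsequence converging, together with $\theta$ and $\xi^*$, to a $0$-slow solution.

We claim that every $0$-slow solution satisfies
\begin{equation}
\label{zero}
m(0)=0\ \Longrightarrow\ \xi=\xi^*\ \Longrightarrow\ X\equiv0\text{ and }m\equiv0 .
\end{equation}
If $m(0)=0$, then (\ref{mint}) shows that $\xi\in K$ and $\zeta_1=0$ on $(-\infty,0]$. Shifting to the remote past and taking a limit yields an entire solution with the same $\xi$ and $\theta$, and with $\zeta_1\equiv0$. By (P2), $G(\xi,\cdot)=c_\theta$ on a dense line in $\mathbb T^q$, and hence everywhere. Since $\xi\in K$, this means $\xi=\xi^*$. In turn, $\xi=\xi^*$ gives $d\equiv0$, so $X\equiv0$ by (P2), and $m\equiv0$ by (\ref{mint}).

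For $s>0$, let $b(s)$ be the infimum of $\min\{1,m(0)^2\}$ over the $0$-slow solutions with $\|\tilde\xi\|\ge s$, with $b(s)=1$ if there are none. This function is nondecreasing, and it is positive by compactness and (\ref{zero}). Using (\ref{flat}), fix a flat gain $\alpha<b$. Then:
\begin{enumerate}
\item[(S1)] For each $\ell>0$, there is $\epsilon>0$ such that on all $\epsilon$-slow solutions, $\|\tilde\xi(t)\|\ge\ell$ implies $m(t)^2>\alpha(\|\tilde\xi(t)\|)$.
\item[(S2)] For each $\tau>0$, there are $\ell,\epsilon>0$ such that on all $\epsilon$-slow solutions, $\|\tilde\xi(t)\|\le\ell$ implies $m(t)^2\le\tau$.
\end{enumerate}
To see this, take counterexamples with $\epsilon_j\to0$, and with $\ell_j\to0$ in the case of (S2). Shift them to $t=0$ and pass to a limit. The limit contradicts $\alpha<b$ in the first case and (\ref{zero}) in the second.

We also record an observation about limit solutions.
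\begin{enumerate}
\item[(O)] Let $a_0\in\mathbb R$ and $\varsigma>0$. If $\dot\sigma\ge\varsigma$ and $\dot a\ge\varsigma\chi(\sigma)\dot\sigma$ whenever $a<a_0$, then $a\ge a_0$ at all times.
\end{enumerate}
Indeed, if $a(t_0)<a_0$, then $a\le a(t_0)$ on $(-\infty,t_0]$. Each of the infinitely many turns of $\sigma$ before $t_0$ increases $a$ by at least $\varsigma$, which contradicts $|a|\le2$. The same observation applies to $-a$.

\emph{Step 2:} Show that for each $\ell>0$ there is $\epsilon>0$, independent of $\delta$, such that every $\epsilon$-slow limit solution satisfies $\|\tilde\eta\|\le3\ell$ at all times.

Choose $\epsilon$ and $0<\ell'\le\min\{\ell,1/8\}$ so that (S1) holds for $\ell$ and, by (S2),
\begin{equation}
\label{hit}
\|\tilde\xi\|\le\ell'\ \Longrightarrow\ m^2\le\alpha(\ell).
\end{equation}
Suppose that $\|\tilde\eta\|\ge3\ell$ and $\dot\eta\ne0$ at some time. Then $m^2<\alpha(\|\xi-\eta\|)$. If $\|\tilde\xi\|\ge\ell$, (S1) gives $\|\tilde\xi\|<\|\xi-\eta\|$. If $\|\tilde\xi\|<\ell$, the same inequality holds because $\|\xi-\eta\|>2\ell$. Thus
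\[
\tilde\eta^\top(\xi-\eta)\le\|\xi-\eta\|\big(\|\tilde\xi\|-\|\xi-\eta\|\big)<0 .
\]
Since $\dot\eta$ is a positive multiple of $\xi-\eta$, we have proved
\begin{equation}
\label{fejer}
\|\tilde\eta\|\ge3\ell\text{ and }\dot\eta\ne0\ \Longrightarrow\ \tfrac{\rm d}{{\rm d}t}\|\tilde\eta\|<0 .
\end{equation}

Assume that $\|\tilde\eta(t_0)\|>3\ell$. By (\ref{fejer}), $\|\tilde\eta\|$ is nonincreasing on $(-\infty,t_0]$. As $t\to-\infty$, it tends to some $\rho$ with $3\ell<\rho\le3/4$. Passing to a limit of shifts, we obtain an $\epsilon$-slow limit solution with $\|\tilde\eta\|\equiv\rho$. By (\ref{fejer}), $\eta$ is constant on it. We show that such a solution cannot exist.

At each time, either $\sqrt n|a|\ge\ell$, or else $\|\tilde\xi\|>2\ell$ and so $m^2>\alpha(\ell)$. Hence $\dot\sigma$ has a positive lower bound. When $\chi(\sigma)>0$, we have $\xi=\eta$, and so $m^2>\alpha(\rho)$. If also $a<\rho\le3/4$, then $(2-a)m^2-\alpha(a)\ge\alpha(\rho)/4$. By (O), $a\ge\rho$ at all times.

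Lift $\sigma$ to $\mathbb R$. It traverses every interval $[(2j-1)\pi,2j\pi]$, $j\in\mathbb Z$. During the $j$-th traversal, $a$ is constant, $\psi$ has the constant value $\psi_0+j\varpi$, and $\beta(\sigma)$ takes every value in $[0,1]$. By Kronecker's theorem, the points $\sin(\psi_0+j\varpi)$ are dense in $[-1,1]^n$. This cube contains $-\tilde\eta/\rho$, so $\|\tilde\eta+\rho\sin\psi\|\le\ell'$ during some traversal. Since $a\ge\rho$, there is a time in that traversal at which $a\beta(\sigma)=\rho$, and then $\|\tilde\xi\|\le\ell'$. At this time, $\|\xi\|\le3/8$ and $\|\xi-\eta\|>2\ell$, and (\ref{hit}) gives $m^2<\alpha(\|\xi-\eta\|)$. Hence $\dot\eta\ne0$, a contradiction.

\emph{Step 3:} Show that for each $\tau>0$ there is $\epsilon>0$, independent of $\delta$, such that every $\epsilon$-slow limit solution satisfies $m^2+a^2\le\tau$ at all times.

We decrease $\epsilon$ finitely many times. By (S2), choose $\ell_1>0$ such that $\|\tilde\xi\|\le\ell_1$ implies $m^2\le\tau/2$. Choose $a_1>0$ with $a_1^2\le\tau/2$ and $\sqrt n\,a_1\le\ell_1/2$. By (S2) again, choose $\ell_2\in(0,\ell_1/2]$ such that $\|\tilde\xi\|\le\ell_2$ implies $m^2\le\alpha(a_1)/4$. By Step 2, we may assume $\|\tilde\eta\|\le\ell_2$ at all times.

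When $\chi(\sigma)>0$, we have $\xi=\eta$, and so $m^2\le\alpha(a_1)/4$. The bracket in $\dot a$ is then at most $-\alpha(a_1)/2$ if $a>a_1$, and at least $\alpha(a_1)$ if $a<-a_1$. Moreover, $\dot\sigma\ge\delta(a_1^2)$ whenever $|a|>a_1$. By (O), $|a|\le a_1$ at all times. It follows that $\|\tilde\xi\|\le\ell_2+\sqrt n\,a_1\le\ell_1$, and so $m^2+a^2\le\tau$.

\emph{Step 4:} Choose $\delta$.

Let $\epsilon^*(\tau)$ be half the supremum of those $\epsilon\in(0,1]$ for which the conclusion of Step 3 holds for every flat gain $\delta$. This function is positive and nondecreasing, and the conclusion holds with $\epsilon=\epsilon^*(\tau)$. By (\ref{flat}), there is a flat gain $\delta$ such that
\[
C_0\,\delta(\tau)\le\epsilon^*(\tau/2)\qquad\text{for all }\tau>0 .
\]
Take a limit solution, and let $\bar\tau=\sup_t(m^2+a^2)<\infty$. If $\bar\tau>0$, then by (\ref{speed}) the solution is $\epsilon^*(\bar\tau/2)$-slow. Step 3 gives $\bar\tau\le\bar\tau/2$, which is impossible. Thus $m\equiv a\equiv0$, and $\xi=\eta$ is constant. By (\ref{zero}), $\eta=\xi^*$ and $X\equiv0$.
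$\hfill\blacksquare$

\begin{theorem}
\label{thm:main}
Let Assumptions \ref{ass:game}--\ref{ass:mp} hold, and let $\Delta_i<\infty$ for all $i$. For every $R>0$ and every integer $k\ge1$, Problem \ref{prb} is solved with stability by a $C^k$ controller with
\[
n_{\varrho_i}\le N+r+n_v+4+96(k+1)(4\Delta_i+1),\qquad i\in\mathcal I .
\]
In the parametric case, Assumptions \ref{ass:game}--\ref{ass:mp} alone suffice, and $\Delta_i\le1+n_v+n_w$.
\end{theorem}

\emph{Proof:}
For each agent, take $G$ from Lemma \ref{lem:im}, the stabilizer from Lemma \ref{lem:stab}, and $\alpha,\delta$ from Theorem \ref{thm:aug}. Apply Lemma \ref{lem:conv}, and use $2q\le n_v$ and $n\le32(k+1)(4\Delta_i+1)$. The last assertion is (\ref{param}).
$\hfill\blacksquare$

\begin{remark}
\label{rmk:nmp}
The order bound does not depend on $R$. The local regulator (\ref{stab}), (\ref{search}) depends on the game only through $\mathbb P_i$, and only the vectors $\mathbf p_i$ are transmitted. Assumption \ref{ass:mp} enters only through Lemma \ref{lem:stab}. The existence statement therefore also holds for agents that are not minimum phase, provided some $C^\infty$ error-feedback stabilizer gives $\mathcal F(0,0,0,\mu)=0$, (P1) and (P2). We give no convergence rate, and the flat gains may make convergence very slow. When the steady states are polynomial and the states $x_{si}$ are measured, the linear design of \cite{litang} is much simpler.
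\end{remark}

We turn to necessity. The next result expresses the finite-dimensionality obstruction of \cite{bin23} in terms of $\Delta_i$.

\begin{theorem}
\label{thm:nec}
Let Assumptions \ref{ass:game}--\ref{ass:mp} hold, and let the exosystem be periodic. The following are equivalent.
\begin{enumerate}[i)]
\item For some $R>0$, a locally Lipschitz controller achieves a) and b) of Problem \ref{prb}.
\item $\Delta_i<\infty$ for all $i\in\mathcal I$.
\item For every $R>0$ and every integer $k\ge1$, a $C^k$ controller solves Problem \ref{prb} with stability.
\end{enumerate}
Every controller in i) has order $n_\varrho\ge\max_i\Delta_i-1$.
\end{theorem}

\emph{Proof:}
Theorem \ref{thm:main} shows that ii) implies iii), and iii) clearly implies i). Assume i). Let $T=2\pi/|\omega_1|$ if $q=1$, and $T=1$ if $q=0$. For $p^*\in\prod_j\mathbb P_j$, the game $J_j=\underline l(y_j-p_j^*)^2/2$ is admissible. Fix this game and any $(v(0),w)\in\mathbb V\times\mathbb W$, and start from $x_c(0)=0$.

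Shift the solution by $jT$, $j\to\infty$, and pass to a limit. We obtain an entire solution with the same $v(\cdot)$ and $w$. It lies in the closure of the bounded set in a), and has $y\equiv p^*$. By (\ref{normal}) and Assumption \ref{ass:mp}, every agent has $Z\equiv0$, and so $u_i(t)=\mathbf u_i(p_i^*,v(t),w)$. Along this solution, the stacked controller is an autonomous system
\begin{equation}
\label{auto}
\dot\varrho=\Xi(\varrho,p^*),\qquad u=\Xi'(\varrho,p^*),
\end{equation}
whose right-hand sides are as regular as the controller. We may cut them off outside a large ball without changing the solutions just found. Then $(\varrho(0),p^*)\mapsto u|_{[0,T]}$ is Lipschitz in the supremum norm, by Gronwall's inequality.

Fix $p_j^*$ for $j\ne i$. The set $\mathcal U_i$ is isometric to the set of signals $c(\omega t)$, $t\in[0,T]$, $c\in\mathcal U_i$. We have shown that these signals lie in a Lipschitz image of a cube in $\mathbb R^{n_\varrho+1}$. Hence $\Delta_i\le n_\varrho+1$.
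$\hfill\blacksquare$

The last theorem shows that smoothness has a price in controller order. Its proof combines the Taylor covering argument of \cite{yomdin} with an approximate form of the count of cube vertices in a subspace used in \cite{odlyzko}.

\begin{theorem}
\label{thm:low}
For every real $\Delta\ge1$ and every connected graph on $N\ge2$ nodes, there is a network satisfying Assumptions \ref{ass:game}--\ref{ass:mp}, with $r=1$, a harmonic exosystem, a compact set of functions $\mathbb W$ and $\Delta_i=\Delta$ for all $i$, that has the following property. For any $R>0$ and any integer $k\ge1$, every $C^k$ controller achieving a) and b) of Problem \ref{prb} has order
\[
n_\varrho\ge Nk\Delta .
\]
For this network, Problem \ref{prb} is thus solvable in class $C^k$ for every finite $k$, but not in class $C^\infty$.
\end{theorem}

\emph{Proof:}
Let $v$ rotate counterclockwise at unit speed on the unit circle $\mathbb V\subset\mathbb R^2$. Let $\mathbb P_i=\{0\}$ and $\dot y_i=u_i-w_i(v)$. Each $w_i$ ranges independently over the functions
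\[
w_{j,b}(v)=2^{-j/\Delta}\,h(\|v\|)\sum\nolimits_{s=1}^jb_s\cos(s\arg v),\qquad j\ge1,\quad b\in\{0,1\}^j,
\]
where $h$ is $C^\infty$, supported in $[1/2,2]$, and $h(1)=1$. For each $s$, the $C^s$ norm of $w_{j,b}$ is $O(j^{s+1}2^{-j/\Delta})$. The family contains $0$, so it is compact in $C^\infty$. Assumptions \ref{ass:ss} and \ref{ass:mp} are vacuous, and $\mathbf u_i=w_i(v)$.

\emph{Step 1:} Compute $\Delta_i$.

On the unit circle, the $2^j$ functions of level $j$ are at mutual distance at least $2^{-j/\Delta-1}$, as their Fourier coefficients show. Thus $\Delta_i\ge\Delta$. Conversely, for small $\epsilon$, one $\epsilon$-ball contains all levels above some $J=\Delta\log_2(1/\epsilon)+O(\ln\ln(1/\epsilon))$. Together with their phase shifts, the functions of level $j\le J$ form $2^j$ curves of length at most $2\pi j^22^{-j/\Delta}$. Since $\Delta\ge1$,
\[
\mathcal N(\epsilon)\le1+\sum\nolimits_{j\le J}2^j\big(1+2\pi j^22^{-j/\Delta}/\epsilon\big)\le\epsilon^{-\Delta}\big(\ln(1/\epsilon)\big)^{C}.
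\]
Hence $\Delta_i=\Delta$.

\emph{Step 2:} Count cube vertices near a subspace.

Let $Q\ge1$ be an integer, and let $Y\subset\mathbb R^{Nj}$ be a subspace of dimension at most $Q$. We claim that at most $2^Q$ points of $\{0,1\}^{Nj}$ lie within distance $\varsigma=1/(4Q+4)$ of $Y$ in the maximum norm. Choose a basis matrix of $Y$, and a set $\mathcal J$ of $\dim Y$ rows whose minor has the largest modulus. By Cramer's rule, $\|x\|_\infty\le Q\max_{s\in\mathcal J}|x_s|$ for $x\in Y$. If two vertices within $\varsigma$ of $Y$ agree on $\mathcal J$, their distance is therefore at most $2Q\varsigma+2\varsigma=1/2$, and they coincide. This proves the claim.

\emph{Step 3:} Bound the order.

For a $C^k$ controller, consider the cut-off system (\ref{auto}) with $p^*=0$, and let $\Phi(\varrho(0))=u|_{[0,2\pi]}\in C([0,2\pi],\mathbb R^N)$. The derivatives of $\Phi$ up to order $k$ are bounded on every cube, uniformly in $t$. By the proof of Theorem \ref{thm:nec}, the image of one fixed cube contains all steady-state inputs. Let
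\[
Q=\binom{n_\varrho+k-1}{n_\varrho},\qquad \epsilon=\tfrac12\varsigma\,2^{-j/\Delta}.
\]
Divide the cube into at most $C\epsilon^{-n_\varrho/k}$ smaller cubes, on each of which $\Phi$ is within $\epsilon$ of a Taylor polynomial of degree $k-1$. Here $C$ is independent of $j$. Each such polynomial takes values in a linear space of dimension at most $Q$.

Now apply the linear map
\[
u\ \longmapsto\ \Big(\frac{2^{j/\Delta}}{\pi}\int_0^{2\pi}u_i(t)\cos(st)\,{\rm d}t\Big)_{i\le N,\ 1\le s\le j}\in\mathbb R^{Nj}.
\]
It sends errors of size $\epsilon$ to errors of size at most $\varsigma$. For $v(0)=(1,0)$, it sends the steady-state inputs of level $j$ onto $\{0,1\}^{Nj}$. By Step 2,
\[
2^{Nj}\le C\,2^Q\,2^{jn_\varrho/(k\Delta)}\qquad\text{for all }j .
\]
Letting $j\to\infty$ gives $n_\varrho\ge Nk\Delta$. A $C^\infty$ controller would satisfy this for every $k$, which is impossible. Solvability for finite $k$ follows from Theorem \ref{thm:main}.
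$\hfill\blacksquare$

\section{EXAMPLE}
\label{sec:ex}

Let $\dot v_1=v_2$ and $\dot v_2=-v_1$, with $\mathbb V$ the closed unit disk. For $w\in[-1,1]^4$, consider the agents
\[
\begin{aligned}
\dot z_i&=-z_i+x_{1i}+w_1v_1,\\
\dot x_{1i}&=w_2\sin(z_ix_{1i})+x_{2i},\\
\dot x_{2i}&=w_3\big(\exp(w_4v_1)-1\big)+x_{1i}x_{2i}+u_i .
\end{aligned}
\]
Assumptions \ref{ass:ss} and \ref{ass:mp} hold with $\mathbf z_i=p+w_1(v_1-v_2)/2$ and $V_0=\bar z^2$. Already for $w_2=0$, the steady-state inputs are $-w_3(\exp(w_4v_1)-1)$. They span an infinite-dimensional space, so no finite-dimensional linear internal model generates them, and the design of \cite{litang} does not apply. However, (\ref{param}) gives $\Delta_i\le7$. By Theorem \ref{thm:main}, for any connected graph, any class of games as in Assumption \ref{ass:game}, any $R$ and any finite $k$, a $C^k$ controller solves Problem \ref{prb} with stability.

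To illustrate Remark \ref{rmk:nmp}, consider instead
\[
\dot z_i=z_i+x_{1i}+f(v,w),\qquad\dot x_{1i}=-4z_i-3x_{1i}+u_i,
\]
where $f$ is any $C^\infty$ function. The zero dynamics are unstable. Assumption \ref{ass:ss} holds with $\mathbf z_i=-p-\int_0^\infty\exp(-t)f(\exp(St)v,w)\,{\rm d}t$. With $u=g$ and no observer, (\ref{fast}) becomes
\[
\dot{\bar z}=\bar z+\zeta_1,\qquad\dot\zeta_1=-4\bar z-3\zeta_1+d .
\]
This system is Hurwitz, which gives (P1) and the first part of (P2). A bounded entire solution with $\zeta_1\equiv0$ has $\bar z\equiv0$, and hence $d\equiv0$. So these agents can also be steered to the NE by a $C^k$ controller.

\section{CONCLUSION}
\label{sec:con}

For smooth minimum-phase lower-triangular agents and a known neutrally stable exosystem, polynomial steady states are not needed for semi-global NE seeking in strongly monotone games. Finite box-counting dimension of the steady-state inputs suffices for time-invariant output feedback of any finite smoothness, with an asymptotically stable zero-error set. For periodic disturbances this condition is also necessary, and the worst-case controller order grows linearly in both the smoothness and the dimension. We have not settled convergence rates, unknown frequencies, or necessity for incommensurate frequencies. It also remains open whether $C^\infty$ controllers always exist in the parametric case, to which Theorem \ref{thm:low} does not apply.

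\end{document}
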